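# Multi-View Learning of Word Embeddings via CCA Can Take Exponential Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Low Rank Multi-View Learning (LR-MVL) learns word embeddings by iterating Canonical Correlation Analysis (CCA) on exponentially smoothed contexts. It was introduced with the claim that it reaches a unique solution in a few rounds on text from a hidden Markov model (HMM). We show that, with any five or more distinct rational smoothing rates, it can simulate space-bounded computation. It can therefore run forever or need exponentially many rounds, and deciding whether the span of its embeddings converges is PSPACE-hard.

For the published algorithm with population moments, this happens from almost every initialization, on reversible HMMs that have as many words as states and satisfy all the original assumptions. When the states outnumber the embedding dimensions, it also happens with centered CCA on sampled text of polynomial length, from a prescribed neighborhood of initial dictionaries. In odd embedding dimension, one surplus state can leave the centered fixed-point equation of LR-MVL with no solution.

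## 1 Introduction and Related Work

A main attraction of spectral methods for word embeddings is that they avoid local search. LR-MVL, due to Dhillon, Foster and Ungar [1], puts a spectral step inside a loop. It maps words to $k$ dimensions with a dictionary, correlates the smoothed left and right contexts, and averages the resulting state estimates into a new dictionary. Theorem 1 of [1] identifies a unique self-consistent dictionary for a rank $k$ HMM. Fast global convergence of the loop is asserted by analogy with randomized PCA [2].

Earlier work bearing on this assertion is of two kinds:

1. *Guarantees for spectral methods.* Spectral HMM learning [3] and two step CCA [4] have no outer loop. Iterations in which a matrix depends on its own eigenvectors have sharp local rates [5] and converge globally in a monotone class [6], but they can oscillate [7]. The journal treatment of LR-MVL [8], as we recall it, concedes non-convexity and reports no trouble in practice. We know of no earlier counterexample or lower bound for the LR-MVL iteration.

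2. *Algorithms that simulate computation.* The $k$-means method can take exponential time [9] and can solve PSPACE-complete problems [10]. Online gradient descent also simulates space-bounded computation [11]. We borrow from this work the general idea of proving a lower bound by making an algorithm compute.

We determine how much of the convergence claim survives. At the level of subspaces and population moments, it is true if the text comes from a $k$-state HMM *and* the dictionary keeps rank $k$. With at least five smooths, dropping either condition makes convergence PSPACE-hard to decide (Theorems 1 and 2). The assumptions of [1] do not imply the second condition. Five to seven smooths are suggested in [1], and its experiments use six.

The construction uses a feature peculiar to LR-MVL. The algorithm chooses a combination of smooths by correlating the left context with the right context. It then uses that combination to correlate each context with the *word*. These two sets of correlations can be prescribed independently, at least locally, so the first can serve as a test and the second as an instruction.

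Section 2 reviews LR-MVL. Section 3 states the results and gives the construction. Section 4 makes it stable and realizes it by HMMs, and Section 5 concludes. The proofs are in the supplementary material that follows the references.

## 2 Brief Review: LR-MVL

Let $(w_t)$ be a stationary word sequence. A finite corpus is read circularly from a uniformly random position, which makes it stationary. CCA depends only on the column span of a dictionary, so we regard a *dictionary* as a subspace $A$ of functions on the vocabulary. The distance between two dictionaries is the operator norm of the difference of their orthogonal projectors.

Fix $p$ distinct rational smoothing rates $\alpha_i\in(0,1]$ and put $D(z)=\prod_i(1-(1-\alpha_i)z)$. The linear combinations of the smooths form the space of *filters*
$$\mathcal V=\Big\{u(z)=\sum_{j\ge1}u_jz^j=\frac{zq(z)}{D(z)}:\ \deg q<p\Big\},\qquad \langle u,u'\rangle=\sum_ju_ju_j'.$$
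Taking $D=1$ gives unsmoothed contexts of length $p$, and our results cover that case too. The left and right views are spanned by
$$L(u\otimes f)=\sum_ju_jf(w_{-j}),\qquad R(u\otimes f)=\sum_ju_jf(w_j),\qquad u\in\mathcal V,\ f\in A.$$

There are two update rules in [1].

- The **half rule** is Algorithm 1 of [1]. Take the top $k/2$ canonical pairs $(X_i,Y_i)$ of the two views. The new dictionary is spanned by the functions $\mathbb E[X_i\mid w_0]$ and $\mathbb E[Y_i\mid w_0]$.
- The **full rule** is the map whose fixed point appears in Theorem 1 of [1]. Take the top $k$ pairs, and run a second CCA between these $2k$ variables and $w_0$. The top $k$ canonical functions of the word span the new dictionary.

The formulas in [1] use *uncentered* moments. *Centered* CCA uses covariances and treats functions modulo constants. In both cases CCA is taken between linear spans, so singular Gram matrices are pseudo-inverted. The uncentered version needs this convention even at the true dictionary, which contains the constant function, all of whose smooths coincide.

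The assumptions of [1], for contexts of length $h$, are as follows.

- **(1)** The text comes from an HMM whose transition and observation matrices have rank $k$.
- **(1A)** The conditional means of the word and of each context are rank $k$ linear functions of a nondegenerate $k$-dimensional state.
- **(2)** The three pairwise correlation matrices of left context, word and right context have rank $k$.
- **(3)** The $k$ canonical correlations between the word and its two-sided context are distinct.

The true part of the convergence claim has a short proof. In an HMM, the context is independent of $w_0$ given the hidden state $y_0$. Every updated dictionary therefore lies in the span of the posterior functions $\Pr(y_0=y\mid w_0=\cdot)$. If there are $k$ states, any iterate of dimension $k$ equals that span.

## 3 Making LR-MVL Compute

### 3.1 The method

A *register rule* is a map $g:\{0,1\}^d\to\{0,1\}^c\cup\{\mathrm{halt}\}$, with $1\le c\le d$, that halts on exactly one string. It updates $x\in\{0,1\}^n$, $n\geq d$, by
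$$x\mapsto(x_{c+1},\dots,x_n,\ g(x_1,\dots,x_d)).$$

Fixed rules simulate space-bounded Turing machines. Write the successive configurations one after another, each of length $m$ and beginning with a marker. The symbol at position $i+m$ is determined by those at $i-1,i,i+1$. A register holding $m+1$ symbols of $c$ bits, with $d=3c$, thus generates the whole sequence. Let the machine erase its tape and park its head when it accepts, and loop when it rejects. Then a single window signals acceptance.

Hence there is a fixed rule whose halting problem is PSPACE-hard. A binary counter gives a fixed rule that halts after $2^{\Omega(n)}$ updates.

The simulation has three ingredients:

- One direction in the dictionary stores the register and a program location.
- The CCA between left and right contexts reads a bit, and selects one of four filters accordingly.
- Regression on the word applies a linear instruction attached to that filter.

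### 3.2 Theoretical Limits of LR-MVL

**Definition 1.** *A run $(A_t)$ simulates $x$ if every truncation in it is free of ties and the following holds. If the register started at $x$ never halts, then $\operatorname{dist}(A_t,A_{t+1})\ge1/2$ for all $t$. If it halts after $t_*$ updates, this inequality holds for all $t<t_*$, and $A_t$ converges.*

In the next two theorems, the filter space with $p\ge5$, the rule $g$ and the context length $h$ are fixed. Constants and polynomials may depend on them.

**Theorem 1.** *From $x\in\{0,1\}^n$ one can compute in polynomial time a reversible HMM with $k=O(n)$ states, $k$ words and positive rational parameters, such that:*

*(a) It satisfies Assumptions 1, 1A, 2 and 3. Its transition and observation matrices have smallest singular value at least $1/\mathrm{poly}(n)$.*

*(b) With uncentered population moments, the half rule simulates $x$ with probability one over its Gaussian initialization.*

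Theorem 1 concerns the algorithm and initialization printed in [1]. It depends on exact reversibility, which makes the left and right halves of the dictionary coincide. The next theorem involves no loss of rank and tolerates sampling noise.

**Theorem 2.** *Use centered CCA, with either the full rule and any $k\ge1$, or the half rule and any even $k\ge2$. From $x\in\{0,1\}^n$ one can compute in time $\mathrm{poly}(n,k)$ an HMM with $O(n+k)$ states and words, and a $k$-dimensional dictionary, with the following property. Every run started within $1/\mathrm{poly}(n,k)$ of that dictionary keeps dimension $k$ and simulates $x$. This holds for population moments. It also holds with probability at least $0.99$ for a sampled corpus of any length $T\ge\mathrm{poly}(n,k)$.*

**Corollary 1.** *In the setting of Theorem 1, and in that of Theorem 2 with $k$ fixed, deciding convergence for a given HMM is PSPACE-hard. In both settings there are $s$-state HMMs, with $s$ arbitrarily large, whose runs converge but first move by at least $1/2$ in each of $2^{\Omega(s)}$ rounds. For a given corpus and initial dictionary, the centered problem is PSPACE-hard under randomized reductions.*

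The fixed point itself need not exist. With centered CCA, a dictionary of dimension $k$ matches an HMM with $k+1$ states. One more state can be too many.

**Theorem 3.** *For every $p\ge1$ and every odd $k$, there is an HMM with $k+2$ states and words, and invertible transition and observation matrices, on which the centered population full rule moves every $k$-dimensional dictionary by at least $1/2$.*

### 3.3 Using Exponential Smooths as Switches

Consider the $2p$-dimensional space
$$\mathcal W=\{zf(z)/D(z)^2:\ \deg f<2p\}.$$
It contains $\mathcal V$ and all products of two filters. Evaluations at $2p$ distinct nonzero *nodes* $\lambda_i\in(-1,1)$ form a basis of its dual. A functional is *positive* if all its coefficients in this basis are positive.

**Definition 2.** *A functional $\ell$ on $\mathcal W$ selects $\phi\in\mathcal V$ if the form $(u,u')\mapsto\ell(uu')$ on $\mathcal V$ has a simple largest eigenvalue, with eigenvector $\phi$. A filter $\phi$ is regular if $\mathcal W=\mathcal V\oplus\phi\mathcal V$.*

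**Lemma 1.** *Let $p\ge5$. There are rational nodes with $|\lambda_i|\le1/(20p)$, linearly independent regular filters $\phi_1,\dots,\phi_4$, and positive functionals $\ell_0,\dots,\ell_4$ such that:*

*(i) for $1\le l\le4$, $\ell_l$ selects $\phi_l$, with a common eigenvalue $\sigma>0$, and $2\ell_l-\ell_0$ is positive;*

*(ii) all five functionals vanish on all four filters.*

We call the indices $1,\dots,4$ *colors*. Choose functionals $\theta_l$ on $\mathcal V$ with $\theta_l(\phi_{l'})=\mathbf 1\{l=l'\}$. By regularity, $\theta_l$ extends to a functional $\theta_{l,l'}$ on $\mathcal W$ that vanishes on $\phi_{l'}\mathcal V$.

### 3.4 The Construction

**The program graph.** Take a binary tree whose vertices are the strings $\nu$ of length at most $d$, directed away from the root $\varnothing$. Color its edges properly with $1,2,3$, using $1,2$ at the root. Take a mirror copy with vertices $\bar\nu$ and the same colors, directed toward its root.

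Join each non-halting leaf $\nu$ to $\bar\nu$. Join the halting leaf to a new vertex *stop*, which carries a loop. Color these edges from $\{1,2,3\}$ so that edges sharing a vertex differ. Finally add
$$\bar\varnothing\xrightarrow{3}\rho_1\xrightarrow{2}\rho_2\xrightarrow{4}\rho_3\xrightarrow{1}\rho_4\xrightarrow{3}\varnothing,\qquad \textit{start}\xrightarrow{2}\rho_4.$$
The graph has constant size, its coloring is proper, and color 4 occurs once.

**The instructions.** The vertices start and stop each carry a copy of $\mathbb R$. Every other vertex carries a copy of $\mathbb R^{2n+1}$, with basis $e_0$ and $e_{i,b}$ for $1\le i\le n$ and $b\in\{0,1\}$. Call these spaces *layers*, and let $\mathcal M$ be their orthogonal sum. Encode a register by
$$X(x)=e_0+\sum_ie_{i,x_i}.$$

Each edge $e$ carries a linear map $U_e$ from its tail layer to its head layer, extended by zero.

- On $\nu\to\bar\nu$, it sends $e_{i,b}$ to $e_{i-c,b}$, or to $0$ if $i\le c$. It sends $e_0$ to $e_0+\sum_{j\le c}e_{n-c+j,\,g(\nu)_j}$.
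- On the edge from start, it sends $1$ to the encoding of the input.
- On the edge into stop, it reads the $e_0$ coordinate. On the loop, it multiplies by $n+1$.
- On all other edges it is the identity.

The *intended run* begins with $a_0=1$ in the start layer. At an internal vertex $\nu$ of the first tree it follows the branch named by bit $|\nu|+1$. Elsewhere it follows the only outgoing edge. We set $a_{t+1}=U_ea_t$ until stop is reached, and keep $a_t$ fixed afterwards. Each circuit of the graph takes a constant number of steps and performs one register update.

**The moments.** Assign a functional on $\mathcal W$ to each coordinate of $\mathcal M$.

- At a vertex with one outgoing edge, of color $l$, every coordinate gets $\ell_l$. The exception is start, which gets $K_0\ell_2$ for a large constant $K_0$.
- At a vertex that tests bit $i$, with outgoing colors $l_0,l_1$, the coordinate $e_{i,b}$ gets $2\ell_{l_b}-\ell_0$. The other coordinates get $\ell_0/n$.

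Let $\Delta[\psi]$ be the diagonal matrix of their values at $\psi\in\mathcal W$.

An edge $e$ of color $l$ gets the functional $\theta_e=\theta_{l,l}$, with two exceptions. The edge $\rho_2\to\rho_3$ gets $\theta_{4,1}$. The edge from the halting leaf to stop gets $\theta_{l,l'}$, where $l'$ is the color of the loop. Define
$$M_0[\psi]=\Delta[\psi]+\eta\sum_e\theta_e(\psi)(U_e+U_e^\top)=\sum_{i=1}^{2p}\psi(\lambda_i)R_i.\tag{1}$$
The diagonal term contributes at least $\Omega(1/n)I$ to each $R_i$, and the edges contribute $O(\eta n)$ in norm. We take $\eta$ to be a small constant times $n^{-2}$, so that every $R_i\succ0$. By Lemma 1(ii),
$$M_0[\phi_l]=\eta S_l,\qquad S_l=\sum_{e\text{ of color }l}(U_e+U_e^\top).\tag{2}$$

To fill a dictionary of dimension $r$, add a padding space $E$ of dimension $r-1$. For a large $K=\mathrm{poly}(n,r)$, put
$$M[\psi]=M_0[\psi]\oplus K\psi(\lambda_1)I_E,\qquad M^{(2)}[\psi]=\begin{pmatrix}0&M[\psi]\\0&0\end{pmatrix},\qquad A_t^*=E\oplus\operatorname{span}(a_t).$$
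We allow $O(n+r)$ further coordinates on which these matrices vanish. From here on, "poly" means polynomial in $n$ and $r$.

## 4 From Moments to Text

### 4.1 Stability

Fix a basis $\chi$ of word functions modulo constants. Let $C_j=\operatorname{Cov}(\chi(w_0),\chi(w_j))$, and write $C[\psi]=\sum_{j\geq1}\psi_jC_j$ for a power series $\psi$.

Both centered rules depend only on the joint covariance of the left view, the word and the right view. Its left-right block is the form $f^\top C[uu']f'$. The covariances of $L(u\otimes f)$ and $R(u\otimes f)$ with $\chi(w_0)$ are $C[u]^\top f$ and $C[u]f$.

By *moment data* we mean a scale $\varepsilon$, the three diagonal blocks, and the three off-diagonal blocks divided by $\varepsilon$. Scaling does not change singular subspaces, so the rules make sense at $\varepsilon=0$. The *ideal data of $M$* have $\varepsilon=0$, identity diagonal blocks, and $M$ in place of $C/\varepsilon$.

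**Lemma 2.** *On the ideal data of $M$, the full rule with $k=r$ maps $A_t^*$ to $A_{t+1}^*$, and maps the whole space to $A_1^*$. On the ideal data of $M^{(2)}$, the half rule with $k=2r$ maps $A_t^*\oplus A_t^*$ to $A_{t+1}^*\oplus A_{t+1}^*$. Every truncation gap, and the least nonzero singular value of each regression matrix, is at least $1/\mathrm{poly}$.*

We describe subspaces near $A$ as graphs of linear maps $A\to A^\perp$, with the Frobenius norm. Let $J_t$ be the derivative of the update at step $t$ of either ideal run, started at $A_0^*$ or $A_0^*\oplus A_0^*$.

**Lemma 3.** *Uniformly in $t$, $\ \sum_{j=0}^t\|J_{t-1}\cdots J_j\|\le\mathrm{poly}$.*

Errors therefore do not accumulate, even over exponentially many rounds.

**Lemma 4.** *There is $\zeta=1/\mathrm{poly}$ such that, in either case, a run whose moment data and initial dictionary are within $\zeta$ of the ideal ones keeps its dimension and simulates $x$.*

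### 4.2 The Hidden Markov Models

**Lemma 5.** *Given $\zeta>0$, one can construct in time $\mathrm{poly}(n,r,1/\zeta)$ a rational HMM whose moment data are within $\zeta$ of the ideal data of $M$, and another for $M^{(2)}$. Each has $s=O(n+r)$ states and words, transition probabilities at least $1/(4s)$, and scale $\varepsilon\ge1/\mathrm{poly}(n,r,1/\zeta)$.*

*The first HMM is reversible, with positive transition and observation matrices whose singular values are at least $1/\mathrm{poly}(n,r,1/\zeta)$. For this HMM one may choose $s=O(n)$ first and then take $r=s/2-1$.*

## 5 Summary and Conclusion

With five or more smooths, the exact-rank guarantee for LR-MVL cannot be extended to a general convergence guarantee. The published algorithm can run arbitrary space-bounded computations under its own assumptions. With surplus states, both centered update rules do so stably on sampled text.

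These are worst-case results, and they do not contradict the good behavior observed on newswire. With a single smooth, the full rule on reversible text is ordinary subspace iteration, so the analogy with randomized PCA is apt there. We leave open the complexity of LR-MVL with two, three or four smooths.

## Supplementary Material: Proofs

Let $\kappa_\lambda\in\mathcal V$ represent evaluation at $\lambda$, so that $\langle\kappa_\lambda,u\rangle=u(\lambda)$. Write $\kappa=\kappa_{\lambda_1}$.

### Proof of Lemma 1

A filter $\phi=zq/D$ is regular whenever $\deg q=p-1$ and $q$ is coprime to $D$. Indeed, $zq_1/D=\phi\cdot zq_2/D$ gives $q_1D=zqq_2$. Then $zq$, of degree $p$, divides $q_1$, so $q_1=0$. The sum $\mathcal V+\phi\mathcal V$ is therefore direct and has dimension $2p$.

This sufficient condition says that finitely many nonzero linear functionals do not vanish at $\phi$. Each has the form $\langle\cdot,u\rangle$, and $\langle\kappa_\lambda,u\rangle=u(\lambda)$ has finitely many zeros. Also, for an orthonormal basis $(u^{(i)})$ of $\mathcal V$,
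$$\kappa_\lambda'(0)=\lambda\sum_i(u^{(i)}_1)^2+O(\lambda^2).$$
So we can choose a small rational $\lambda_1>0$ for which $\kappa$ is regular and $\kappa'(0)>0$.

Choose further distinct small positive rational nodes $\lambda_3,\dots,\lambda_{2p}$, and put $\lambda_2=-\xi$. For $\xi,\tau>0$, the functional
$$\ell(\psi)=\psi(\lambda_1)+\frac\tau\xi\psi(-\xi)+\xi\sum_{i\ge3}\psi(\lambda_i)$$
is positive. As $\xi\to0$ it tends to $\psi(\lambda_1)-\tau\psi'(0)$, uniformly for bounded $\tau$. Products of filters have zero derivative at $0$, so the limiting form is $\kappa\kappa^\top$.

For small $\xi$, then, $\ell$ selects a regular filter $\phi$ close to $\kappa$ and continuous in $\tau$. The value $\ell(\phi)$ is close to $\|\kappa\|^2-\tau\kappa'(0)$, which changes sign at a positive $\tau$. Fix a small rational $\xi$. The intermediate value theorem gives a positive $\ell_0$ that selects a regular $\phi_0$, with $\ell_0(\phi_0)=0$. Let $\sigma$ be the eigenvalue.

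The kernel of $\ell_0$ in $\mathcal V$ contains $\phi_0$ and has dimension at least $p-1\ge4$. Choose independent $\phi_1,\dots,\phi_4$ in this kernel, close enough to $\phi_0$ to be regular. Define $\ell_l$ by
$$\ell_l(u)=\ell_0(u),\qquad \ell_l(\phi_lu)=\sigma\langle\phi_l,u\rangle\qquad(u\in\mathcal V).$$
Then (ii) holds, and $\phi_l$ is an eigenvector with eigenvalue $\sigma$. Applied to $\phi_0$, the same recipe returns $\ell_0$, so $\ell_l\to\ell_0$ as $\phi_l\to\phi_0$. Choosing the filters close enough gives (i). ∎

With the nodes fixed, all these requirements are semialgebraic over $\mathbb Q$. The finitely many constants can thus be taken algebraic, and approximated in polynomial time.

### Proof of Lemma 2

Suppose the intended run leaves its current vertex along an edge $e$ of color $l$. Away from stop, the functional $\psi\mapsto a_t^\top M_0[\psi]a_t$ is a positive multiple of $\ell_l$. At a branching vertex, for example, it equals $(2\ell_l-\ell_0)+n\cdot\ell_0/n=2\ell_l$. At stop it equals $\ell_l+2\eta(n+1)\theta_{l,l}$, and the second term is small and vanishes on $\phi_l\mathcal V$. In every case it selects $\phi_l$, with gap $\Omega(1/n)$ after $a_t$ is normalized.

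Since the coloring is proper, (2) gives $M_0[\phi_l]a_t=\eta a_{t+1}$, with an extra factor $2(n+1)$ at stop.

The left-right form is positive semidefinite by (1). On $\mathcal V\otimes A_t^*$ it is the direct sum of the form just considered and $K\kappa\kappa^\top\otimes I_E$. Its top $r$ eigenvectors span
$$(\kappa\otimes E)\oplus\operatorname{span}(\phi_l\otimes a_t).$$
Regression on the word maps this space onto $A_{t+1}^*$, with singular values at least $1/\mathrm{poly}$. The left and right regressions agree, so the second CCA has rank $r$ and returns $A_{t+1}^*$.

Now take the whole space as dictionary. The vector $\phi_2\otimes a_0$ is an exact eigenvector with eigenvalue $K_0\sigma$, because the edge from start carries $\theta_{2,2}$. On its orthogonal complement in $\mathcal V\otimes\mathcal M$, the form is at most $K_0\sigma'+O(1)$, where $\sigma'<\sigma$ is the second eigenvalue for $\ell_2$. For large $K_0$ and $K$, the top $r$ eigenvectors are therefore the same as for $A_0^*$.

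For $M^{(2)}$, the same form couples the first copy on the left with the second copy on the right, and all other blocks vanish. The top $r$ left variates regress onto $0\oplus A_{t+1}^*$, and the right ones onto $A_{t+1}^*\oplus0$. ∎

### Proof of Lemma 3

It suffices to bound every product of $j$ consecutive derivatives by
$$\mathrm{poly}\cdot2^{-\max(0,\,j-Cn)}\tag{3}$$
for a constant $C$.

**Perturbing the register.** First keep $E$ fixed and replace $a_t$ by $a_t+\delta$. Normalize $\delta$ to have zero reference coordinate in the current layer. The reference coordinate is that of $e_0$, or the only coordinate at start and stop. This change of chart costs a polynomial factor at each end of a product.

Normalize the selected filter by $\theta_l(\phi)=1$, and let $\dot\phi$ be its derivative. Away from stop, the derivative of the update is
$$\delta\mapsto S_l\delta+\eta^{-1}M_0[\dot\phi]a_t,\tag{4}$$
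and it has polynomial norm. We use two facts.

- The second term of (4) is supported on the current vertex and its neighbors. It vanishes on the head of $e$, because $\theta_e(\dot\phi)=\theta_l(\dot\phi)=0$.
- By first-order eigenvector perturbation, $\dot\phi=0$ whenever $a_t^\top M_0[\phi_lu]\delta=0$ for all $u\in\mathcal V$.

Call the component of $\delta$ in the current layer *on track*, and the rest *off track*. By the first fact and the proper coloring, the on-track component evolves by $U_e$, whatever the rest may be. On vectors with zero reference coordinate, these maps are identities, shifts or zero. So the on-track component never grows, and it vanishes after $\lceil n/c\rceil$ complete circuits.

A purely off-track error stays off track. Follow it through the two steps that leave $\rho_2$ and $\rho_3$. Since color 4 occurs only once, after the first step the error is supported on $\rho_1$ and $\rho_2$. In the second step the selected filter is $\phi_1$. The only edge joining the error to the current layer carries $\theta_{4,1}$, which vanishes on $\phi_1\mathcal V$. Hence $\dot\phi=0$. Also $S_1\delta=0$, since neither $\rho_1$ nor $\rho_2$ meets color 1. The error is therefore erased.

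Before stop is reached, each off-track error thus lives for a constant number of steps, and grows by at most a polynomial factor. New ones arise only from the on-track component. The total error stays polynomially bounded and vanishes within $O(n)$ steps, unless the run reaches stop first.

At stop, the functional on the incoming edge gives $\dot\phi=0$. The derivative is then $\delta\mapsto S_l\delta/(2(n+1))$. Its norm is at most $1/2$, because the other edges of color $l$ are disjoint and have $\|U_e\|\le\sqrt{n+1}$. This proves (3) for these perturbations.

**Perturbing the padding.** Now keep $a_t$ fixed and replace each $f\in E$ by $f+\delta f$, where $\delta:E\to(A_t^*)^\perp$ is linear. Inner products are unchanged to first order. The left-right form changes to first order only in the blocks between $E$ and $a_t$, and this change does not depend on $K$.

It follows that $\kappa\otimes f$ acquires a component in $\mathcal V\otimes a_t$ of size at most $\mathrm{poly}\cdot\|\delta\|\|f\|$, uniformly for large $K$. The vector $\phi_l\otimes a_t$ acquires a component in $\mathcal V\otimes E$. After regression, the first vector becomes
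$$K\|\kappa\|^2f+O(\mathrm{poly}\cdot\|\delta\|\|f\|),$$
with a polynomial independent of $K$. The second changes by a vector in $E$, which leaves the new span unchanged to first order.

Padding perturbations are thus mapped to padding perturbations, with norm at most $\mathrm{poly}/K$. Choose $K$ so that this is at most $1/2$. The two kinds of perturbation span the tangent space, which proves (3) for $M$.

**The half rule on $M^{(2)}$.** Left regressions always lie in the second copy and right regressions in the first. After one step, which costs a polynomial factor, every perturbation therefore moves each summand within its own copy. Decompose it into parts of the form $(\delta,\delta)$ and $(\delta,-\delta)$. Each type is preserved, since the update on such split dictionaries commutes with exchanging the two summands.

The first type evolves exactly as above. For a register perturbation of the second type, the form $(a_t+\delta)^\top M_0[uu'](a_t-\delta)$ is unchanged to first order. It therefore evolves, up to sign, by (4) without its second term, and the same argument applies. For a padding perturbation of the second type, again only the blocks between $E$ and $a_t$ change, and the bound $\mathrm{poly}/K$ holds as before. ∎

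### Proof of Lemma 4

One update is a composition of a bounded number of matrix operations. These are products, inverses and inverse square roots of matrices with polynomially bounded inverses, and spectral projections. By Lemma 2, each projection has a gap of at least $1/\mathrm{poly}$. A smooth basis of a selected subspace is obtained by applying its projector to the ideal basis.

The resolvent formula for spectral projectors now gives a polynomial $Q\ge10$ with the following property. Within distance $1/Q$ of each ideal dictionary and of the ideal data, the update is well defined and smooth, and its first and second derivatives in both arguments are bounded by $Q$. Enlarge $Q$ to bound the sum in Lemma 3, and put $\zeta=Q^{-6}$.

The deviation $\delta_t$ from the ideal run satisfies
$$\delta_{t+1}=J_t\delta_t+\beta_{t+1},\qquad\|\beta_{t+1}\|\le Q\zeta+Q\|\delta_t\|^2.$$
Put $\beta_0=\delta_0$, so that $\delta_t=\sum_{j\le t}J_{t-1}\cdots J_j\beta_j$. If all earlier deviations are at most $2Q^2\zeta$, then each $\|\beta_j\|\le2Q\zeta$, and Lemma 3 gives $\|\delta_t\|\le2Q^2\zeta$. By induction this holds for all $t$.

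Before stop is reached, $a_{t+1}\perp A_t^*$. Successive ideal dictionaries are then at distance $1$, and successive actual ones at distance at least $1/2$.

At stop, let $J$ be the ideal derivative and define $\|\delta\|_*=\sum_{j\ge0}\|J^j\delta\|$. Then
$$\|\delta\|\le\|\delta\|_*\le Q\|\delta\|,\qquad \|J\delta\|_*\le(1-1/Q)\|\delta\|_*.$$
On the ball of radius $2Q^2\zeta$, the actual derivative differs from $J$ by at most $3Q^3\zeta$, hence by at most $3Q^{-2}$ in the new norm. The run stays in this ball, so its successive differences shrink geometrically, and it converges. ∎

### Proof of Lemma 5

Choose a power of two $b+1$ with $4p+1\le b\le9p$. Choose a power of two $N$ with $N\ge\dim\mathcal M$ and, if $r$ is prescribed, $N\ge r$. Put $s=(b+1)N$. Identify both states and words with a Boolean cube of size $s$, and let $\chi\in\{\pm1\}^{s-1}$ list its nonconstant characters. We use HMMs of the form
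$$\Pr(y'\mid y)=\frac{1+\chi(y)^\top\Lambda\chi(y')}{s},\qquad\Pr(w\mid y)=\frac{1+\chi(w)^\top B\chi(y)}{s}.$$
States and words are uniformly distributed, and $C_j=B\Lambda^jB^\top$ for $j\ge1$. The observation probabilities are positive when $\|B\|<1/s$.

Let $\mu_i=\lambda_i$ for $i\le2p$, and $\mu_i=\lambda_1$ for $2p<i\le b$. Split the cube into factors of sizes $b+1$ and $N$. With probability $1/2$, resample the whole state. Otherwise keep the second factor, and move the first by the kernel with eigenvalues $2\mu_1,\dots,2\mu_b$ on its nonconstant characters. This kernel is nonnegative because $\sum_i2|\mu_i|\le1$.

All transition probabilities are at least $1/(2s)$. The matrix $\Lambda$ is diagonal. It has a group of $N$ entries $\mu_i$ for each $i$, and $N-1$ entries equal to $1/2$.

**Realizing $M$.** Place $\mathcal M$ in the first group, extending each $R_i$ by zeros, and place $E$ in groups $2p+1,\dots,b$. These groups have at least $s/2$ coordinates, so $r=s/2-1$ is allowed.

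Let $B_0$ have first block row $(R_1^{1/2},\dots,R_{2p}^{1/2},0,\dots)$, equal $\sqrt K I$ on $E$, and vanish elsewhere. By (1), $B_0\psi(\Lambda)B_0^\top=M[\psi]$.

For small $\tau>0$, the matrix $B_0+\tau I$ is block triangular with two diagonal blocks, both at least $\tau I$. Its inverse has norm at most $\mathrm{poly}/\tau^2$. Let $\tilde B$ be a sufficiently close rational approximation to it, and put $B=\sqrt\varepsilon\,\tilde B$, with $\varepsilon$ a rational square.

The diagonal covariance blocks are $I+O(\varepsilon\,\mathrm{poly})$, and the rescaled off-diagonal blocks are within $\tau\,\mathrm{poly}$ of the ideal ones. Inverse-polynomial $\tau$ and $\varepsilon$ suffice. The chain is reversible since $\Lambda$ is symmetric. The singular values of the transition and observation matrices are $1$ and those of $\Lambda$ and $B$, respectively.

**Realizing $M^{(2)}$.** Place $E$ in group $2p+1$, and set $\mu_i=0$ for $i>2p+1$. Let $V$ be the span of the first $2p+1$ groups. Inside the groups with eigenvalue zero, choose disjoint coordinate copies $V_1,V_2$ of $\mathcal M\oplus E$.

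Let $F:V\to\mathcal M\oplus E$ be a rational approximation to $B_0$. On $V_1\oplus V\oplus V_2$, replace $\Lambda$ by
$$\Lambda'=\begin{pmatrix}\gamma F\\ I\\0\end{pmatrix}\Lambda_V\begin{pmatrix}0&I&\gamma F^\top\end{pmatrix}.$$
For small inverse-polynomial $\gamma$, all transition probabilities remain at least $1/(4s)$. The row factor times the column factor is $I$, so $(\Lambda')^j$ is the same expression with $\Lambda_V^j$ in the middle.

Let $B$ be $1/(2s)$ times the projector onto $V_1\oplus V_2$. The only nonzero block of $C_j$ is then the $(V_1,V_2)$ block, equal to $\varepsilon F\Lambda_V^jF^\top$ with $\varepsilon=(\gamma/2s)^2$. This gives the required moment data. ∎

### Proof of Theorem 1

Take the reversible HMM of Lemma 5, with $k=s$ and $r=k/2-1$, and with moment data within $\zeta/\mathrm{poly}$ of the ideal data.

**Part (a).** The transition and observation matrices are invertible. This gives Assumption 1, and Assumption 1A with the state indicator as hidden variable. Each matrix in Assumption 2 factors through the $k$ states and contains an invertible matrix of pair probabilities at lag 1 or 2. So it has rank $k$.

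For Assumption 3, replace $B$ by $(1-\tau)B+\tau B_*$, where $B_*=\operatorname{diag}(\omega,\omega^2,\dots,\omega^{k-1})$ and $\omega$ is a small rational constant. The squared centered canonical correlations between word and context are the eigenvalues of a matrix that is rational in $\tau$. The discriminant of its characteristic polynomial is a rational function of polynomial degree.

At $\tau=1$ the covariance formulas decouple by coordinate. The $i$th correlation is then within constant factors of $\omega^{2i}$, so these correlations are distinct. The discriminant is therefore not identically zero.

Testing polynomially many sufficiently small rational values of $\tau$ in exact arithmetic finds one at which it is nonzero. The perturbation preserves all earlier bounds. The remaining uncentered correlation belongs to the constant function and equals $1$, while the centered ones are smaller.

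**Part (b).** The initial $k\times k$ Gaussian matrix is almost surely invertible, so the initial dictionary is the whole space.

Whenever the dictionary contains the constants, they form the top canonical pair, are orthogonal to all centered variables, and pass to the next dictionary. The other $r$ retained pairs are the top centered pairs.

By reversibility, the two views have the same Gram matrix and a symmetric cross-covariance. Their top $r$ coefficient spaces thus coincide, and so do their regressions on the word. On the centered part, the half rule therefore agrees with the full rule of dimension $r$.

By Lemma 2 and the smoothness argument of Lemma 4, applied at the whole space, the centered part of the first iterate is within $\zeta$ of $A_1^*$. The proof of Lemma 4 applies from that step on. ∎

### Proof of Theorem 2 and Corollary 1

For the full rule, use $M$ with $r=k$ and initial dictionary $A_0^*$. For the half rule, use $M^{(2)}$ with $r=k/2$ and initial dictionary $A_0^*\oplus A_0^*$. Lemmas 4 and 5 give the population statement.

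The hidden chain can be run so that it resamples its state with probability $1/4$ at each step. Products of two characters at lag $j$, taken at positions $i>j$ apart, therefore have covariance $O((3/4)^{i-j})$. Their average over $T$ positions has variance $O((j+1)/T)$. Circular wrapping changes this average by $O(\min(1,j/T))$. So every empirical lag $j$ covariance entry has expected error $O(\sqrt{(j+1)/T})$.

Each entry of the joint covariance is a sum of such entries with geometrically decaying coefficients. The expected error in the moment data is thus at most $\mathrm{poly}/(\varepsilon\sqrt T)$. Markov's inequality and Lemma 4 give the statement for sampled text.

Corollary 1 follows by using the two register rules of Section 3.1. ∎

### Proof of Theorem 3

The mean-zero functions on $k+2$ points form a space of even dimension $k+1$. Choose an orthogonal skew-symmetric map $\Omega$ on this space, extended by zero on constants. For small $\lambda>0$, take the transition matrix $\mathbf 1\mathbf 1^\top/(k+2)+\lambda\Omega$, and let each state emit its own word. Then $C_j=\lambda^j\Omega^j$.

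Let $\iota\in\mathcal V$ represent the nonzero functional $u\mapsto u_1$. As $\lambda\to0$, all Gram matrices tend to the identity and $\lambda^{-2}C[uu']\to-u_1u_1'I$. For any $k$-dimensional dictionary $A$, the limiting form has rank $k$. Both top coefficient spaces therefore tend to $\iota\otimes A$.

After division by $\lambda$, the left and right regressions of $\iota\otimes f$ tend to $\mp\|\iota\|^2\Omega f$. Hence the second CCA returns a subspace tending to $\Omega A$. The limiting singular values do not depend on $A$, so the convergence is uniform in $A$.

Finally, write $A=a^\perp$. Then $\Omega A=(\Omega a)^\perp$ and $\Omega a\perp a$, so $\operatorname{dist}(A,\Omega A)=1$. For small enough $\lambda$, every dictionary moves by at least $1/2$. ∎
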